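\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The number of death counts needed to identify a SIRD epidemic model with a known time-dependent contact rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrica and Popescu proved that the four parameters of a SIRD model with under-reporting are determined by the initial reported state and five exact values of the cumulative number of deaths. Their theorem assumes constant parameters. We study how far it extends when the transmission rate is $\beta u(t)$, where the contact profile $u$ is smooth, positive and known exactly.

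Let $N(u)$ be the least $n$ such that death counts at any $n$ times identify the parameters, with no upper bound imposed on the rates. We prove that $N(u)=5$ if and only if $u$ is constant, and that $N(u)=\infty$ if $u$ increases anywhere. We also characterize the profiles with $N(u)=6$ by an explicit differential inequality. Exponential and linear declines have $N(u)=6$. So does the power law $(1+t)^{-s}$, $s>0$, except when $1/2<s<1$. An exponential decline to a positive floor has $N(u)=6$ exactly as long as it stays at or above three times the floor.

Uniqueness also fails at ordinary rates. Under every sufficiently slow exponential decline, five daily counts can confuse reporting fractions close to $10\%$ and $90\%$. For certain decreasing profiles arbitrarily close to a constant, two small outbreaks with these reporting fractions have the same reported infected, recovered and deceased at all times.
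\end{abstract}

\section{Introduction}

During an epidemic, many infections never reach the official statistics, while deaths are recorded more reliably. Compartmental models \cite{KM} are therefore often fitted to the deaths in order to estimate what was not observed. Meanwhile restrictions are imposed and lifted, and people change their habits. Any such fit has to cope with a contact rate that varies in time.

\subsection{Identification from five days}

Petrica and Popescu \cite{PP} address this difficulty by working on short windows. Their SIRD model has an infection rate $\beta$, a recovery rate $\gamma_1$, a death rate $\gamma_2$ and a reporting fraction $\alpha$. They hold these constant on each window and estimate them with an ensemble of neural networks. The method rests on a global uniqueness theorem \cite[Theorem 1]{PP}: the reported infected and recovered on day $0$, together with the cumulative deaths on days $0,1,2,3,4$, determine all four parameters. The proof applies to any five times.

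Even on a short window the contact rate is only approximately constant, so one would like to know how much variation the theorem tolerates. We consider the most favorable case. The transmission rate is $\beta u(t)$, and the profile $u$ is given, for instance by mobility data. The unknowns are then the same four numbers as before.

\subsection{The main ideas and earlier work}

We show that five counts at arbitrary times tolerate no variation at all. For a nonconstant profile, a second parameter vector can fit the same five counts. A sixth count always removes the ambiguity for an explicit class of nonincreasing profiles, and for no other nonconstant smooth profile. If contacts increase at any moment, no fixed number of counts works for all choices of times and rates.

Most identifiability results for epidemic models assume that a whole output curve is observed; see the survey \cite{CHIRS} and the recent analysis of the SEIR model in \cite{CV}. For finitely many measurements of an analytic model with $m$ parameters, Sontag \cite{S02} proved that $2m+1$ generic experiments separate all the parameter pairs that can be separated. His note \cite{S26} treats the separation of one given parameter from the others when $m$ experiments are prescribed and one is generic. Petrica and Popescu \cite{PP2} obtained local identifiability from discrete observations under a rank condition. The counts studied here are global in the parameters and must hold for every choice of times. To our knowledge, no such count was known for a SIRD model with time-dependent transmission. The recovery of an \emph{unknown} transmission function, studied in \cite{Had,PWW}, is a different problem.

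From \cite{PP} we take the reduced parameters and the idea of applying Rolle's theorem to the times at which two epidemics reach the same death toll. That argument relies on an autonomous scalar equation for the deaths, which is lost when $u$ varies. We replace it by a second order equation for the difference of the two times. For nonincreasing $u$ this equation has a factorization of P\'olya's type \cite{Pol}, and the problem reduces to the sign of one polynomial. The same polynomial produces the counterexamples, which is why the criterion for six counts is exact.

Section~\ref{s:model} introduces the model and states the two main theorems, which are proved in Appendix 1. Section~\ref{s:ex} applies them to common profiles and gives two constructions with ordinary rates, proved in Appendix 2. Section~\ref{s:disc} discusses the scope of the results.

\section{The SIRD model with a contact profile}\label{s:model}

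A \emph{profile} is a positive function $u$ on a time interval with nonempty interior. It is $C^\infty$ unless we say otherwise. Let $S$ and $D$ be the proportions of susceptible and deceased people. Let $\tilde I$ and $\tilde R$ be the reported proportions of infected and recovered people, which are $\alpha$ times the true ones. The model is
\begin{equation}\label{e:sird}
\begin{cases}
S'=-\frac{\beta}{\alpha}\,u(t)S\tilde I\\
\tilde I'=\beta u(t)S\tilde I-(\gamma_1+\gamma_2)\tilde I\\
\tilde R'=\gamma_1\tilde I\\
D'=\frac{\gamma_2}{\alpha}\tilde I
\end{cases}
\qquad\text{with}\qquad S+\frac{\tilde I+\tilde R}{\alpha}+D=1.
\end{equation}
For $u\equiv1$ this is the model of \cite{PP}.

At the first observation time $t_0$ we are given a \emph{record} $(\tilde I_0,\tilde R_0,D_0)$, with $\tilde I_0>0$ and $\tilde R_0,D_0\ge0$. A vector $\theta=(\alpha,\beta,\gamma_1,\gamma_2)\in(0,1]\times(0,\infty)^3$ is \emph{admissible} for this record if
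\[
S_0=1-D_0-(\tilde I_0+\tilde R_0)/\alpha>0.
\]
The times $t_0<\dots<t_{n-1}$ are \emph{determining} if, for every record at $t_0$, different admissible vectors give different sequences $D(t_0),\dots,D(t_{n-1})$. We denote by $N(u)$ the least $n$ such that any $n$ times in the interval are determining, and put $N(u)=\infty$ if there is no such $n$. In this language, \cite{PP} shows that $N(u)\le5$ for constant $u$.

We write $y_+=\max(y,0)$. Our main result is the following.

\begin{theorem}\label{t:main}
Let $u$ be a smooth positive profile.
\begin{enumerate}
\item[(a)] We have $N(u)\ge5$, with equality if and only if $u$ is constant.
\item[(b)] Suppose that $u$ is nonincreasing and not constant. On each open interval where $u'<0$, define the function $\varphi$ by $u'=-u^2\varphi(u)$. Then $N(u)=6$ if and only if, on all these intervals,
\begin{equation}\label{e:star}
4u^2\varphi(u)\varphi''(u)\ \ge\ \big(u\varphi'(u)-2\varphi(u)\big)_+^2 .
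\end{equation}
If \eqref{e:star} fails, then some six equally spaced times are not determining.
\item[(c)] If $u'>0$ at some point, then $N(u)=\infty$.
\end{enumerate}
\end{theorem}

When $\varphi$ is nonincreasing, \eqref{e:star} simply says that $-u'/u^2$ is a convex function of $u$.

The failure of five counts does not depend on a special choice of times, and it also occurs for abrupt interventions.

\begin{theorem}\label{t:five}
Let $t_0<\dots<t_4$, and let $u$ be piecewise continuous and bounded between two positive constants on $[t_0,t_4]$. If the mean values of $u$ on $[t_1,t_2]$ and on $[t_2,t_3]$ are different, then these five times are not determining. In particular, the days $0,1,2,3,4$ are not determining whenever $\int_1^2u\ne\int_2^3u$.
\end{theorem}

\noindent\emph{The guiding idea.} Let $z$ be the relative rate at which $\beta uS$ decreases. It is the sum of the known rate $-u'/u$ and the unknown force of infection. The first three derivatives of $D$ give three combinations of the parameters. The fourth derivative then gives $z+K/z$, where $K$ can be computed from $u$ and the lower derivatives. For constant $u$ we have $K=0$, so $z$ is recovered. When $K\neq0$, the values $z$ and $K/z$ cannot be told apart at this order. Condition \eqref{e:star} says that the fifth derivative always separates them.

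\section{The profiles and the examples}\label{s:ex}

\subsection{Common profiles}

Exponential decline of transmission after an intervention is used in \cite{LF}, and exponential decline to a floor in \cite{Cho}. The table applies Theorem~\ref{t:main} to these and to other profiles, on any interval where they are defined and positive. Here $k,s>0$ and $0<u_\infty<1$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
$u(t)$ & $\varphi(u)$ & $N(u)$\\ \hline
$1$ & & $5$\\ \hline
$e^{-kt}$ & $k/u$ & $6$\\ \hline
$1-kt$ & $k/u^2$ & $6$\\ \hline
$1/(1+e^{kt})$ & $k(1-u)/u$ & $6$\\ \hline
$(1+t)^{-s}$, $t>-1$ & $su^{1/s-1}$ & $6$ if $s\le1/2$ or $s\ge1$, otherwise at least $7$\\ \hline
$u_\infty+(1-u_\infty)e^{-kt}$ & $k(u-u_\infty)/u^2$ & $6$ if $u\ge3u_\infty$ throughout, otherwise at least $7$\\ \hline
$e^{kt}$ & & $\infty$\\ \hline
\end{tabular}
\end{center}

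In the first three decreasing cases, $\varphi$ is decreasing and convex. For the power law, \eqref{e:star} reads $4m(m-1)\ge(m-2)_+^2$ with $m=1/s-1$, and this fails exactly for $0<m<1$. For the profile with a floor, $\varphi''=2k(u-3u_\infty)/u^4$, and $\varphi'<0$ when $u\ge3u_\infty$.

\subsection{Examples in the training range of the networks}

The networks of \cite{PP} are trained with $\alpha\in(0.01,1)$, $\beta,\gamma_1\in(0,1)$ and $\gamma_2\in(0,0.01)$. Restricting the parameters to this range does not restore uniqueness, however slowly the contact rate declines.

\begin{theorem}\label{t:slow}
Let $\theta\ne\theta^*$ be vectors in $(0,1)\times(0,\infty)^3$ with the same values of
\[
\gamma_2/\alpha,\qquad \beta^2/\alpha,\qquad \beta-\gamma_1-\gamma_2,
\]
the last value being positive. Let $u(t)=e^{-kt}$. For every sufficiently small $k>0$ there are a record at time $0$ and two admissible vectors $\theta_k,\theta_k^*$ that give the same $D(0),\dots,D(4)$. As $k\to0$ we have $\theta_k\to\theta$ and $\theta_k^*\to\theta^*$, and $\tilde I_0$ is of order $\sqrt k$.
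\end{theorem}

For instance, one may take $\theta=(0.1,\,0.2,\,0.099,\,0.001)$ and $\theta^*=(0.9,\,0.6,\,0.491,\,0.009)$. The first epidemic has an infectious period of ten days and reports $10\%$ of its infections. The second has an infectious period of two days and reports $90\%$.

By Theorem~\ref{t:main}, a sixth count separates $\theta_k$ from $\theta_k^*$. For other decreasing profiles, even the complete curves do not suffice.

\begin{theorem}\label{t:all}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that two different admissible vectors, with the same record at $t_0$, give the same function $D$ on an interval $[t_0,t_1]$. Then there are constants $k_0,k_1,k_2$ such that, on this interval,
\begin{equation}\label{e:aware}
u=\frac{1}{k_0+k_1D+k_2D'} .
\end{equation}
\item[(b)] Let $\alpha\ne\alpha^*$ lie in $(0,1]$, and let $\gamma_1,\gamma_2,\gamma_2^*>0$ satisfy $\gamma_2/\alpha=\gamma_2^*/\alpha^*$ and $\gamma_2\gamma_2^*<\gamma_1^2$. For every $\delta\in(0,1)$ there are an analytic profile $u:[0,\infty)\to(1-\delta,1]$ with $u'<0$, a record at time $0$, and rates $\beta,\beta^*$ with the following property. The vectors $(\alpha,\beta,\gamma_1,\gamma_2)$ and $(\alpha^*,\beta^*,\gamma_1,\gamma_2^*)$ are admissible, and they give the same $\tilde I(t),\tilde R(t),D(t)$ for all $t\ge0$, with $\tilde I'(0)>0$.
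\end{enumerate}
\end{theorem}

The outbreaks constructed in (b) are small and barely supercritical. One may take $\gamma_1=0.1$, $(\alpha,\gamma_2)=(0.1,0.001)$ and $(\alpha^*,\gamma_2^*)=(0.9,0.009)$. Any estimator that sees the three reported curves and the profile then misses the reporting fraction of one of the two outbreaks by a factor of at least $3$.

The form \eqref{e:aware} is familiar in epidemiology. For $k_1=0$ it is the saturated incidence of Capasso and Serio \cite{CS}. With both terms it is the awareness response to total and daily deaths of Weitz et al.\ \cite{WPED}, with exponent one. It is known in control theory that feedback can destroy identifiability \cite{GLS}. Part (a) shows that, in this model, only feedback of this form can make two complete death curves coincide.

\section{Discussion and Conclusions}\label{s:disc}

The five-count theorem of \cite{PP} is optimal in two senses. It is false with four counts, and its version for arbitrary times is false for every nonconstant smooth profile. The extension to six counts holds exactly for the nonincreasing profiles that satisfy \eqref{e:star}. For these profiles, the map from six death counts and the record to the parameters is well defined, so it can serve as a training target in the method of \cite{PP}.

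The results have several limitations. They concern exact data and give no stability estimate. The number $N(u)$ is a worst case over times and rates. In particular, the examples for Theorem~\ref{t:main}(b) and (c) use closely spaced times, and those for (c) use large rates, so a given daily schedule may still be determining for such a profile. Finally, for nonincreasing profiles that violate \eqref{e:star}, we prove only that $N(u)\ge7$ and that $N(u)=\infty$ can occur. We do not know the exact value for an exponential decline to a floor once it falls below $3u_\infty$.

\section{Appendix 1}

This appendix contains the proofs of Theorems~\ref{t:main} and \ref{t:five}.

\subsection{The reduced system}

As in \cite{PP}, put
\[
a=\frac{\gamma_2}{\alpha}\tilde I_0,\qquad b=\gamma_1+\gamma_2,\qquad c=\gamma_2S_0,\qquad d=\frac{\beta}{\gamma_2}.
\]
The functions $x=D-D_0$, $J=D'$ and $C=\gamma_2S$ satisfy
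\begin{equation}\label{e:red}
x'=J,\qquad J'=(duC-b)J,\qquad C'=-duCJ,\qquad (x,J,C)(t_0)=(0,a,c).
\end{equation}
For every $(a,b,c,d)\in(0,\infty)^4$ we have $J,C>0$ and
\begin{equation}\label{e:cons}
C=a+c-bx-J.
\end{equation}
Thus the solution is bounded and exists at all later times, and $x$ is strictly increasing.

\begin{lemma}\label{l:red}
The times $t_0<\dots<t_{n-1}$ are determining if and only if the map
\[
(a,b,c,d)\longmapsto(x(t_1),\dots,x(t_{n-1}))
\]
is injective on $(0,\infty)^4$.
\end{lemma}

\begin{proof}
For a fixed record, $\theta$ is recovered from the quadruple by
\begin{equation}\label{e:back}
\gamma_2=\frac{c+a(1+\tilde R_0/\tilde I_0)}{1-D_0},\qquad \gamma_1=b-\gamma_2,\qquad \beta=d\gamma_2,\qquad \alpha=\frac{\gamma_2\tilde I_0}{a}.
\end{equation}
So injectivity implies that the times are determining.

Conversely, suppose that two different quadruples have the same image. Replacing $(a,b,c,d)$ by $(\eps a,b,\eps c,d/\eps)$ multiplies $x$ by $\eps$, so we may assume that $a+c<b$ for both. Take $\tilde R_0=D_0=0$ and $\tilde I_0$ small. Then \eqref{e:back} gives two different admissible vectors with the same counts.
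\end{proof}

For a smooth profile we use the notation
\[
h=\frac1u,\qquad \mu=\frac{h'}h,\qquad \nu=\frac{h''}h,\qquad \eta=\frac{h'''}h,
\]
and, along a solution of \eqref{e:red},
\[
p=duC,\qquad r=p-b=\frac{J'}{J},\qquad z=\mu+duJ,\qquad K=\mu r-\nu.
\]
Note that $p>r_+$ and $z>\mu$. Since $u'=-\mu u$, $\mu'=\nu-\mu^2$ and $\nu'=\eta-\mu\nu$, we have
\begin{gather}
p'=r'=-pz,\qquad z'=(r-\mu)z-K,\label{e:z}\\
K'=(\nu-\mu^2)r-\mu pz-\eta+\mu\nu.\label{e:K}
\end{gather}
The equation for $z'$ uses only $J'=rJ$. It is therefore also satisfied by $\mu+d^*uJ$, for any constant $d^*$.

\subsection{Five counts}

\begin{proof}[Proof of Theorem~\ref{t:five}]
We use a standard consequence of invariance of domain. A continuous injection from a connected open subset of $\R^4$ into $\R^4$ either preserves orientation everywhere or reverses it everywhere. If it is $C^1$, its Jacobian therefore cannot take both signs.

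Assume $t_0=0$. Put $P=cd$, $\ell=ad$, $j=J/a$ and $s=C/c$, so that
\begin{equation}\label{e:js}
j'=(Pus-b)j,\qquad s'=-\ell usj,\qquad j(0)=s(0)=1.
\end{equation}
By Lemma~\ref{l:red}, it suffices to show that the Jacobian of
\begin{equation}\label{e:M}
M:(\log a,b,P,\ell)\longmapsto\Big(\log\int_{t_{i-1}}^{t_i}aj\,dt\Big)_{i=1}^4
\end{equation}
takes both signs on $\R\times(0,\infty)^3$.

The map $M$ extends smoothly to $\ell=0$. There $j=e^{PU-bt}$, with $U(t)=\int_0^tu$, and the four partial derivatives of $\log(aj)$ are $1,-t,U,-PV$, where
\[
V(t)=\int_0^t\big(U(t)-U(v)\big)u(v)j(v)\,dv.
\]
Let $\av{\cdot}_i$ be the average over $[t_{i-1},t_i]$ with weight $e^{PU-bt}$. The Jacobian at $\ell=0$ is $P\Delta(b,P)$, where
\[
\Delta(b,P)=\det\big[\,1,\ \av{t}_i,\ \av{U}_i,\ \av{V}_i\,\big]_{i=1}^4 .
\]
The function $\Delta$ is continuous on $[0,\infty)^2$. By continuity, it is enough to show that it takes both signs there. The hypothesis on the mean values says that
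\[
\Delta_0=\det\big[\,1,\ t_i,\ U(t_i)\,\big]_{i=1}^3\ne0.
\]

First let $b=0$ and $P\to\infty$. The $i$-th average concentrates at $t_i$. Since $P^2V=e^{PU}-1-PU$, we may replace $V$ by $e^{PU}/P^2$ in the determinant. For $i\le3$ we have $\av{e^{PU}}_i\le e^{PU(t_3)}$. On the other hand, Jensen's inequality gives $\av{e^{PU}}_4\ge e^{P\av U_4}$, and $\av U_4\to U(t_4)>U(t_3)$. Expansion along the last column gives
\[
P^2\Delta(0,P)/\av{e^{PU}}_4\longrightarrow\Delta_0 .
\]

Next let $P=0$ and $b\to\infty$. Now the $i$-th average concentrates at $t_{i-1}$. The function $V$ differs by a linear combination of $1$ and $U$ from
\[
\tilde V(t)=\int_t^{t_4}\big(U(v)-U(t)\big)u(v)e^{-bv}\,dv .
\]
The bounds on $u$ give constants $c_1,c_2>0$ such that, for large $b$, we have $0\le\tilde V(t)\le c_1b^{-2}e^{-bt}$ on $[0,t_4]$ and $\tilde V\ge c_2b^{-2}$ on $[0,1/b]$. The first average gives weight at least $1-e^{-1}$ to $[0,1/b]$. Hence $\langle\tilde V\rangle_i/\langle\tilde V\rangle_1\to0$ for $i\ge2$. The cofactor of the entry $(1,4)$ carries a minus sign, so
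\[
\Delta(b,0)/\langle\tilde V\rangle_1\longrightarrow-\Delta_0 .
\]
Thus $\Delta$ takes both signs.
\end{proof}

\subsection{The polynomial behind the criterion}

Fix a time at which $\mu>0$. Given numbers $z>w>\mu$, put $K=zw$ and $r=(K+\nu)/\mu$, and let $p>r_+$. With $K'$ standing for the right side of \eqref{e:K}, define
\begin{equation}\label{e:F}
F(z,w,p)=\mu\big[K(2r-2\mu-z-w)-K'\big].
\end{equation}

\begin{lemma}\label{l:F}
We have $\partial F/\partial p=\mu^2z$. The values of $F$ on the above domain form the interval $(F_0,\infty)$, where
\[
F_0=\tfrac14u^4\varphi^2\big[4u^2\varphi\varphi''-(u\varphi'-2\varphi)_+^2\big].
\]
\end{lemma}

\begin{proof}
Put $\Omega=\mu\eta-\nu^2+2\mu^2\nu$. Substituting $\mu r=K+\nu$, and then using $K=zw$, we obtain
\begin{align*}
F&=2K^2+K(\nu-\mu^2)-\mu K(z+w)+\mu^2pz+\mu\eta-\nu^2\\
&=\Omega+\mu r(K-2\mu^2)+\mu^2pz+K(z-\mu)(w-\mu).
\end{align*}
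The domain is connected, and $F$ is strictly increasing and unbounded in $p$. So its values form an open half-line. We claim that the endpoint is
\begin{equation}\label{e:inf}
\Omega-\tfrac14(-\nu-2\mu^2)_+^2.
\end{equation}

After dividing $z,w,r,p$ by $\mu$ and $\nu,K$ by $\mu^2$, we may assume $\mu=1$. We must then minimize
\[
F_1=r(K-2)+r_+z+K(z-1)(w-1)
\]
over $z\ge w\ge1$, where $K=zw$ and $r=K+\nu$. If $r\ge0$, then $F_1\ge r(K+z-2)\ge0$. If $r<0$ and $K\le2$, then $F_1\ge r(K-2)\ge0$. If $r<0$ and $K>2$, the positive numbers $-r$ and $K-2$ have sum $-\nu-2$, so $F_1\ge r(K-2)\ge-\frac14(-\nu-2)^2$. In all cases $F_1\ge-\frac14(-\nu-2)_+^2$. Equality holds for $w=1$ and
\[
z=1\ \text{ if }\nu\ge-1,\qquad z=-\nu\ \text{ if }-2\le\nu\le-1,\qquad z=1-\nu/2\ \text{ if }\nu\le-2 .
\]
This proves the claim.

Finally, $h'=\varphi(u)$ and $u'=-u^2\varphi(u)$ give
\[
\mu=u\varphi,\qquad \nu=-u^3\varphi\varphi',\qquad \eta=u^4\varphi\big(2\varphi\varphi'+u\varphi'^2+u\varphi\varphi''\big).
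\]
Hence $\Omega=u^6\varphi^3\varphi''$ and $-\nu-2\mu^2=u^2\varphi(u\varphi'-2\varphi)$, so \eqref{e:inf} equals $F_0$.
\end{proof}

\subsection{The upper bound}

Consider two quadruples, and mark the quantities of the second with a star. Along the first solution, define
\begin{equation}\label{e:G}
G=d^*(a^*+c^*-b^*x-J)-h\,(r+b^*).
\end{equation}
By \eqref{e:cons}, the same expression formed with $x^*,J^*,r^*$ vanishes identically. Since $h(r+b^*)=dC+(b^*-b)h$ and $C'=-pJ$, we have
\begin{equation}\label{e:Gp}
G'=(d-d^*)pJ-(b^*-b)(h'+d^*J).
\end{equation}

\begin{lemma}\label{l:up}
Let $u$ be nonincreasing, and suppose that two different quadruples give $x(t_i)=x^*(t_i)$ at $t_0<\dots<t_{n-1}$. If $u$ is constant, then $n\le4$. If \eqref{e:star} holds, then $n\le5$.
\end{lemma}

\begin{proof}
Assume $n\ge5$, and label the solutions so that $b\le b^*$.

\emph{Step 1: $G$ has at least $n-2$ zeros in $(t_0,t_{n-1})$.} Let $\tau(y)$ and $\tau^*(y)$ be the inverse functions of $x$ and $x^*$, for $0\le y\le x(t_{n-1})$. Put
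\[
f=J\circ\tau,\qquad f^*=J^*\circ\tau^*,\qquad g=f^*-f,\qquad T=\tau-\tau^*.
\]
Then $T$ has $n$ zeros, $g=ff^*T'$ and $f'=r\circ\tau$. The second solution satisfies
\[
h(\tau^*)\big((f^*)'+b^*\big)=d^*(a^*+c^*-b^*y-f^*).
\]
Substituting this into \eqref{e:G} gives
\[
G\circ\tau=h(\tau^*)g'+d^*g-\big(h(\tau)-h(\tau^*)\big)(f'+b^*).
\]
Here $f'+b^*=p\circ\tau+b^*-b>0$. Also $h(\tau)-h(\tau^*)=T\int_0^1h'(\tau^*+sT)\,ds$, and $h'\ge0$. With the integrating factor $m(y)=\exp\int_0^y d^*/h(\tau^*)$ we obtain
\[
(\omega T')'-\chi T=\frac{m}{h(\tau^*)}\,G\circ\tau,
\]
where $\omega=mff^*>0$, and $\chi\ge0$ is continuous.

Let $v$ solve $(\omega v')'=\chi v$ with $v(0)=1$ and $v'(0)=0$. As long as $v>0$, the function $\omega v'$ is nondecreasing. Hence $v\ge1$ everywhere, and
\begin{equation}\label{e:polya}
\big(\omega v^2(T/v)'\big)'=\frac{vm}{h(\tau^*)}\,G\circ\tau .
\end{equation}
Two applications of Rolle's theorem finish this step.

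\emph{Step 2: $b<b^*$.} Suppose $b=b^*$. Since $G'$ has a zero, \eqref{e:Gp} gives $d=d^*$. Then $G$ is constant, hence zero. By \eqref{e:polya}, $\omega v^2(T/v)'$ is constant. It has a zero, so $T/v$ is constant, and therefore $T\equiv0$. Thus $a=a^*$, and $G(t_0)=0$ gives $c=c^*$. This contradicts our assumption.

\emph{Step 3: the last two zeros.} Put $w=\mu+d^*uJ>0$ and
\[
Q=\frac{h'+d^*J}{pJ}=\frac{hw}{pJ}>0 .
\]
By Step 1, Rolle's theorem and \eqref{e:Gp}, $Q$ takes the value $(d-d^*)/(b^*-b)$ at least $n-3$ times. In particular $d>d^*$, so $z>w>\mu$ everywhere. Both $z$ and $w$ satisfy the second equation in \eqref{e:z}. Therefore
\[
\frac{Q'}Q=\mu+\Big(r-\mu-\frac Kw\Big)+z-r=\frac Zw,\qquad\text{where }Z=zw-K.
\]
So $Z$ has at least $n-4$ zeros in $(t_0,t_{n-1})$.

At such a zero $K=zw>0$. This forces $\mu>0$. Indeed, if $\mu=0$, then $h'\ge0$ has an interior minimum, so $\nu=0$ and $K=0$. For constant $u$ we have thus contradicted $n\ge5$.

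In general, at each of these zeros, \eqref{e:z} and \eqref{e:F} give
\[
Z'=2(r-\mu)zw-K(z+w)-K'=F(z,w,p)/\mu .
\]
If \eqref{e:star} holds, this is positive by Lemma~\ref{l:F}. A function whose derivative is positive at each of its zeros has at most one zero in an interval. Hence $n-4\le1$.
\end{proof}

\subsection{The lower bounds}

\begin{lemma}\label{l:six}
Suppose that \eqref{e:star} fails at an interior time $t_*$ with $u'(t_*)<0$. Then, for every sufficiently small $\eps>0$, the times $t_*,t_*+\eps,\dots,t_*+5\eps$ are not determining.
\end{lemma}

\begin{proof}
Put $\rho=pz$, and allow an additive constant in $x$. We describe a solution by the values $\xi=(x,J,r,\rho,z)$ at $t_*$. Every point of the open set
\[
\mathcal O=\{J>0,\ z>\mu(t_*),\ \rho/z>r_+\}
\]
comes from a solution with positive parameters, through
\[
p=\rho/z,\qquad b=p-r,\qquad d=(z-\mu)/(uJ),\qquad C=p/(du).
\]
Let $\sigma=z+K/z$. Near $t_*$, equations \eqref{e:z} give
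\[
r'=-\rho,\qquad \rho'=\rho(r-\mu-\sigma),\qquad \sigma'=\Big(z-\frac Kz\Big)\Big(r-\mu-\frac Kz\Big)+\frac{K'}z .
\]
Here $K$ depends only on $(t,r)$, and $K'$ only on $(t,r,\rho)$. It follows that
\begin{equation}\label{e:jet}
\begin{gathered}
x'=J,\qquad x''=rJ,\qquad x'''=(r^2-\rho)J,\\
x^{(4)}=J\rho\sigma+A_4(t,J,r,\rho),\qquad x^{(5)}=J\rho\sigma'+A_5(t,J,r,\rho,\sigma),
\end{gathered}
\end{equation}
for some smooth functions $A_4,A_5$.

Since $F_0<0$, Lemma~\ref{l:F} provides $z_0>w_0>\mu$ and $p_0>(r_0)_+$ with $F(z_0,w_0,p_0)=0$, where $r_0=(z_0w_0+\nu)/\mu$. For $\rho$ near $\rho_0=p_0z_0$, both states
\begin{equation}\label{e:twins}
\xi=(0,1,r_0,\rho,z_0),\qquad \xi^*=(0,1,r_0,\rho,w_0)
\end{equation}
lie in $\mathcal O$. They have the same $K=z_0w_0$, the same $K'$ and the same $\sigma=z_0+w_0$. By \eqref{e:jet}, the difference $E=x-x^*$ and its first four derivatives vanish at $t_*$, while
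\begin{equation}\label{e:E5}
E^{(5)}(t_*)=\rho(z_0-w_0)\Big(2r_0-2\mu-z_0-w_0-\frac{K'}K\Big)=\frac{\rho(z_0-w_0)}{\mu K}\,F\Big(z_0,w_0,\frac{\rho}{z_0}\Big).
\end{equation}
As a function of $\rho$, this has a simple zero at $\rho_0$.

Now let both states vary freely, and consider $\Psi(\xi,\xi^*)=(E^{(i)}(t_*))_{i=0}^5$. This map vanishes at the pair \eqref{e:twins} with $\rho=\rho_0$. We claim that it has rank six there. By \eqref{e:jet}, the derivative of its first five components with respect to $\xi$ is triangular, with nonzero diagonal entries $1,1,J,-J,J\rho(1-K/z_0^2)$. Along the curve \eqref{e:twins}, these five components stay zero and the sixth has nonzero derivative, by \eqref{e:E5}. This proves the claim.

Define
\[
\Psi_\eps(\xi,\xi^*)=\Big(\int_{[0,1]^i}E^{(i)}\big(t_*+\eps(s_1+\dots+s_i)\big)\,ds\Big)_{i=0}^5 .
\]
This is smooth in $(\eps,\xi,\xi^*)$ and equals $\Psi$ at $\eps=0$. For $\eps>0$, its $i$-th component is $\eps^{-i}$ times the $i$-th forward difference of $E$ at $t_*$ with step $\eps$. By the implicit function theorem, $\Psi_\eps$ has a zero near our pair for every small $\eps$. The two corresponding solutions agree at $t_*,\dots,t_*+5\eps$. They have $b\ne b^*$, because $z_0\ne w_0$. After subtracting the common value $x(t_*)$, Lemma~\ref{l:red} applies.
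\end{proof}

\begin{lemma}\label{l:inc}
If $u'>0$ at some point, then for every $n$ there are $n$ times that are not determining.
\end{lemma}

\begin{proof}
Choose an interior time $t_0$ with $\mu(t_0)=-m<0$. Consider the two quadruples
\[
(a,b,c,d)=\big(a,\ \eps^{-2},\ \eps^{-2},\ 1/u(t_0)\big),\qquad a\in\{m,2m\}.
\]
Put $t=t_0+\eps s$, $\lambda=duJ$, $q=\eps r$ and $X=x/\eps$. With dots denoting derivatives in $s$, equations \eqref{e:red} and \eqref{e:z} become
\[
\dot\lambda=\lambda(q-\eps\mu),\qquad \dot q=-(1+\eps q)(\lambda+\mu),\qquad \dot X=\lambda\,u(t_0)/u,
\]
with $(\lambda,q,X)(0)=(a,0,0)$. Here $\mu$ and $u$ are evaluated at $t_0+\eps s$.

At $\eps=0$ we have $\dot\lambda=\lambda q$, $\dot q=m-\lambda$ and $X=ms-q$. This conservative oscillator is familiar from endemic models with a short infectious period \cite{SS}. It preserves $q^2/2+\lambda-m\log\lambda$, whose level sets are closed curves around the only equilibrium $(\lambda,q)=(m,0)$. For $a=m$ we have $q\equiv0$. For $a=2m$ the solution is periodic, and $q$ takes both signs.

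Hence the difference of the two limiting functions $X$ changes sign $n$ times on some bounded interval of $s$. By continuous dependence on $\eps$, these sign changes persist for small $\eps>0$. The two solutions then agree at $t_0$ and at $n$ later times, and Lemma~\ref{l:red} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
There is no continuous injection from $(0,\infty)^4$ into $\R^3$, so $N(u)\ge5$ by Lemma~\ref{l:red}. For constant $u$, Lemma~\ref{l:up} gives $N(u)\le5$, which is the result of \cite{PP}.

If $u$ is not constant, its primitive is not affine. Hence there are interior times $t_1<t_2<t_3$ such that $u$ has different means on $[t_1,t_2]$ and $[t_2,t_3]$. Theorem~\ref{t:five} gives $N(u)\ge6$, and this proves (a). Part (b) now follows from Lemmas~\ref{l:red}, \ref{l:up} and \ref{l:six}. Part (c) is Lemma~\ref{l:inc}.
\end{proof}

\section{Appendix 2}

Here we construct the examples of Section~\ref{s:ex}.

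\begin{proof}[Proof of Theorem~\ref{t:slow}]
The hypotheses imply $\beta\ne\beta^*$. Write $k=\eps^2$. In \eqref{e:js} take $b=P-r$ and $\ell=\eps\rho/P$, where in this proof $r$ and $\rho$ denote positive constants. With $X(t)=\int_0^tuj$ we have
\[
\log j(t)=rt+P\int_0^t\big(e^{-\eps^2v-\eps\rho X(v)/P}-1\big)\,dv .
\]
The solution depends smoothly on all the parameters near $\eps=0$. Put
\[
X_0=\frac{e^{rt}-1}r,\qquad H_1=\int_0^tX_0,\qquad H_2=\int_0^tX_0^2 .
\]
To first order, $\log j=rt-\eps\rho H_1+O(\eps^2)$. Hence $X=X_0+\eps\rho X_1+O(\eps^2)$, where $X_1$ depends only on $r$ and $t$. Substituting once more, we find that the components of \eqref{e:M}, for $t_i=i$, are
\[
M_i=\log a+\log\int_{i-1}^ie^{rt}dt-\eps\rho\av{H_1}_i+\eps^2\Big(\rho^2B_i(r)+\frac{\rho^2}{2P}\av{H_2}_i-\frac P2\av{t^2}_i\Big)+O(\eps^3).
\]
The averages are now taken with weight $e^{rt}$, and $B_i$ depends only on $r$.

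Let $r=\beta-\gamma_1-\gamma_2$. We compare two solutions, for which $(a,r,\rho,P)$ takes the values
\[
(a,\ r,\ \rho,\ \beta)\qquad\text{and}\qquad(ae^{\eps^2\zeta_1},\ r+\eps^2\zeta_2,\ \rho+\eps\zeta_3,\ \beta^*).
\]
The quotient $(M^*-M)/\eps^2$ does not depend on $a$. It extends smoothly to $\eps=0$, where its components are
\begin{equation}\label{e:lim}
\zeta_1+\zeta_2\av t_i-\zeta_3\av{H_1}_i+\frac{\beta-\beta^*}2\Big(\frac{\rho^2}{\beta\beta^*}\av{H_2}_i+\av{t^2}_i\Big),\qquad i=1,\dots,4 .
\end{equation}

Put $q=e^r>1$. The four averaging measures are translates of each other. So the coefficient vectors of $\zeta_1,\zeta_2,\zeta_3$ span the same space as the sequences $1,i,q^i$. This space is the kernel of the functional
\[
\Lambda(y)=(y_4-2y_3+y_2)-q(y_3-2y_2+y_1).
\]
We have $\Lambda(\av{t^2})=2(1-q)<0$. The function $H_2$ is $e^{2rt}/(2r^3)$ plus a combination of $1,t,e^{rt}$. Hence $\Lambda(\av{H_2})$ is a positive multiple of $(q^2-1)^2(q^2-q)>0$. Therefore \eqref{e:lim} has a zero $(\zeta,\rho_0)$ with $\rho_0>0$, and its derivative in $(\zeta,\rho)$ is invertible there. The implicit function theorem gives nearby solutions of $M=M^*$ for all small $\eps$.

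It remains to choose the record. Using the coordinates of $\theta$, take
\[
a=\eps\rho_0\gamma_2/\beta^2,\qquad \tilde I_0=\eps\rho_0\alpha/\beta^2,\qquad \tilde R_0=D_0=0 .
\]
By \eqref{e:back}, a solution with parameters $(a,r,\rho,P)$ has infection rate $P+\ell$ and total removal rate $P-r$. Its death rate is $a(1+P^2/(\eps\rho))$, and its reporting fraction is $\tilde I_0(1+P^2/(\eps\rho))$. Since $\theta$ and $\theta^*$ share the values of $r$, $\gamma_2/\beta^2$ and $\alpha/\beta^2$, the two parameter vectors converge to $\theta$ and $\theta^*$. In particular, they are admissible for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
(a) If $x=x^*$ on $[t_0,t_1]$, then $a=a^*$ and the function $G$ of \eqref{e:G} vanishes there. If $b=b^*$, then \eqref{e:Gp} gives $d=d^*$, and $G(t_0)=0$ gives $c=c^*$. This is excluded by \eqref{e:back}, so $b\ne b^*$. Subtracting $h(r+b)=d(a+c-bx-J)$ from $h(r+b^*)=d^*(a^*+c^*-b^*x-J)$ shows that $(b^*-b)h$ is an affine function of $x$ and $J$. This is \eqref{e:aware}.

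(b) Let $\eps>0$ be small. Take $a=\eps^2$ and the record $\tilde I_0=a\alpha/\gamma_2$, $\tilde R_0=D_0=0$. Put
\[
b=\gamma_1+\gamma_2,\qquad c=\gamma_2-a,\qquad d=\frac{b+\eps}c=1+\frac{\gamma_1+a+\eps}{c},\qquad \beta=d\gamma_2,
\]
and define $b^*,c^*,d^*,\beta^*$ in the same way from $\gamma_2^*$. Both vectors are admissible, and their quadruples are $(a,b,c,d)$ and $(a,b^*,c^*,d^*)$. Let
\[
k=\frac{\gamma_1+a+\eps}{cc^*},\qquad \kappa=\gamma_1+a-\frac1k .
\]
Then
\begin{equation}\label{e:swap}
d=1+kc^*=k(b^*-\kappa),\qquad d^*=1+kc=k(b-\kappa).
\end{equation}
In particular $\kappa<\min(b,b^*)$. As $\eps\to0$, the number $k$ has a positive limit and $\kappa\to\gamma_1-\gamma_2\gamma_2^*/\gamma_1>0$.

Define $x,J,r,h$ by the following system, which is symmetric in $b$ and $b^*$:
\[
x'=J,\qquad J'=rJ,\qquad r'=-\frac{kJ}h(r+b)(r+b^*),\qquad h'=kJ(r+\kappa).
\]
The initial values are $(0,a,\eps,1)$. Let $u=1/h$ and $C=h(r+b)/d$. Then $C(0)=c$ and $r=duC-b$. By \eqref{e:swap},
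\[
C'=\frac{kJ(r+b)(\kappa-b^*)}d=-(r+b)J=-duCJ .
\]
So $(x,J,C)$ solves \eqref{e:red} for the first quadruple. By symmetry, $(x,J,h(r+b^*)/d^*)$ solves it for the second, with the same $u$. In both epidemics
\[
D=x,\qquad \tilde I=\tilde I_0J/a,\qquad \tilde R=\gamma_1\tilde I_0x/a,
\]
and $\tilde I'(0)=\eps\tilde I_0>0$.

It remains to control $u$. The function $y=kJ/h>0$ satisfies $y'=yr-y^2(r+\kappa)$. As long as $r>-\kappa$, the function
\[
W=y+\int_0^r\frac{s\,ds}{(s+b)(s+b^*)}
\]
satisfies $W'=-y^2(r+\kappa)\le0$. Both of its terms are nonnegative, and $W(0)=O(\eps^2)$. Hence $y=O(\eps^2)$ and $r=O(\eps)$, uniformly in time. For small $\eps$, therefore, $r$ never reaches $-\kappa$, the solution exists for all $t\ge0$, and $h'>0$. Moreover $r$ is decreasing, and
\[
(\log h)'=-r'\,\frac{r+\kappa}{(r+b)(r+b^*)} .
\]
This gives $0\le\log h=O(\eps)$, uniformly in time. Thus $u$ is analytic, $u'<0$, and $1-\delta<u\le1$ when $\eps$ is small enough.
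\end{proof}

\end{document}
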